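# The Price of Untied Denoisers: Sharp Efficiency Bounds for Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model for a categorical variable is also an estimator of its class probabilities. Bhatt, Gupta, Montanari and Tandon computed the asymptotic covariance of this estimator when the denoisers at different noise levels are learned separately, and showed that cross-entropy is the best loss. We ask how close to maximum likelihood the remaining design choices can bring it. With probability flow, the variance of every generated mean is at least $\pi^2/4$ times the maximum likelihood variance, whatever the distribution, embedding and time-sampling density. With the reverse SDE, the factor is at least $4$. For the sampler that injects a fraction $\eta\in[0,1]$ of the SDE's noise variance, it is at least
$$c(\eta)=\pi\,\frac{\Gamma\big((3+\eta)/2\big)^2}{\Gamma(1+\eta/2)^2}.$$
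Each of these constants is best possible. Finally, we extend the two endpoint bounds to discrete diffusions.

## 1 Introduction

To explain the success of cross-entropy (CE) loss in tabular diffusion models, [BGMT26] studied a single categorical variable with law $q$. Its denoiser is a logistic model whose parameters are *untied*: they are fitted locally at each noise level. The generated class probabilities then fluctuate around $q$ with covariance $V/n$, to be compared with the maximum likelihood covariance $V^{\rm ML}/n$. That paper makes three points:

- $(i)$ CE loss minimizes $V$.
- $(ii)$ In some examples $V$ is strictly larger than $V^{\rm ML}$.
- $(iii)$ For two classes, CE loss and optimal time sampling, the ratio is bounded uniformly in $q$.

The last point concerns the worst case. We study the best case. A practitioner can learn the embedding, concentrate training on useful noise levels, and change the sampler. *Can any combination of these choices make an untied diffusion nearly efficient, even for one statistic of one distribution?* We show that it cannot, and compute the smallest achievable loss.

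**A universal lower bound.** Throughout the standard family of samplers, $V\succeq(\pi^2/4)V^{\rm ML}$ (Theorem 1). Maximum likelihood therefore always reaches the same accuracy with at most 41% of the examples. The constant does not depend on the number of classes or on the dimension.

**The price of stochasticity.** As the sampler moves from probability flow to the reverse SDE, the bound increases along $c(\eta)$, from $\pi^2/4\approx2.47$ to $4$. A binomial variable embedded on a short circular arc approaches the whole curve (Theorem 2).

**Continuous versus discrete diffusions.** Under the same kind of training, a discrete diffusion sampled by time reversal also loses a factor of at least $4$, and masked diffusion attains this value (Theorem 3). For a fair coin, continuous diffusion with probability flow does strictly better than all of these.

### 1.1 Further related work

Our statistical model and the square-root rule for time sampling are taken from [BGMT26]. With denoisers tied through a parametric family, DDPM score matching is asymptotically efficient [CKMM25]. The efficiency of classical score matching is governed by isoperimetry [KHR23]. Flow matching is compared with a moment estimator on a one-parameter family in [GHJZ24, Appendix E]. Independent learners at different noise levels also appear in [AFF+26], where the objective is a weighted denoising error. We know of no earlier lower bound on the inefficiency that exceeds one uniformly over targets and designs.

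The samplers below are those of [SSK+21, KAAL22]. Their first-order response to a prescribed score error was studied in [CCLZ23], and our response formula is a dual form of the one given there. Our proof follows the correlation between a sample and its noised and regenerated version, as in the U-turn construction of [BC23]. It also uses the classical dissipation identity for the variance of a posterior mean, which was recently applied to error accumulation in [GMRR26].

## 2 Setting and assumptions

**Noising process.** Let $q$ be a strictly positive law on $\{0,\dots,k-1\}$, with distinct unit embeddings $x(\sigma)\in\mathbb R^d$. We index time by the signal-to-noise ratio $r\in(0,\infty)$ and set
$$Y_r=rX+G,\qquad X=x(\Sigma),\qquad\Sigma\sim q,\qquad G\sim\mathsf N(0,I_d),$$
with $G$ independent of $\Sigma$. Other schedules with increasing signal-to-noise ratio reduce to this one by rescaling space and time. Let $p_r$ be the density of $Y_r$ and $m_r(z)=\mathbb E[X\mid Y_r=z]$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

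**Denoiser.** A parameter $\theta\in E$ is a list of affine logits $\theta_\sigma:\mathbb R^d\to\mathbb R$, with $\theta_0\equiv0$. The denoiser $\hat m(z;\theta)$ averages the embeddings with weights proportional to $e^{\theta_\sigma(z)}$. The true posterior corresponds to a parameter $\theta^*(r)$. At that parameter, the derivative of the denoiser in direction $\Delta\in E$ and the Fisher information $H_r\succ0$ are
$$\mathcal M_r[\Delta](z)=\operatorname{Cov}\big(X,\Delta_\Sigma(z)\mid Y_r=z\big),\qquad
\langle\Delta,H_r\Delta\rangle=\mathbb E\operatorname{Var}\big(\Delta_\Sigma(Y_r)\mid Y_r\big).\tag{2.1}$$

**Training.** The data are $n$ independent triples $(r_i,\Sigma_i,Y_{r_i})$, with $r_i$ drawn from a continuous positive density $\lambda$. We use only the following properties of the estimate $\hat\theta_n(r)$.

**Assumption 1 (Untied learning).** *There are operators $Q_r\succeq H_r^{-1}$, continuous in $r$, such that for every compact interval $I\subset(0,\infty)$ and every $\phi\in C(I;E)$,*
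$$\sup_I|\hat\theta_n-\theta^*|=o_P(n^{-1/4}),\qquad
\sqrt n\int_I\langle\hat\theta_n-\theta^*,\phi\rangle\,dr\Rightarrow\mathsf N\Big(0,\int_I\frac{\langle\phi,Q_r\phi\rangle}{\lambda(r)}\,dr\Big).$$

For undersmoothed kernel-weighted risk minimization with a regular loss and a $C^2$ density $\lambda$, these two limits follow from Propositions H.3, H.5 and H.6 of [BGMT26]. The proof of their Corollary H.7 gives $Q_r\succeq H_r^{-1}$ for every such loss whose gradient is unbiased under the logistic model. For CE loss, $Q_r=H_r^{-1}$.

**Generation.** The samplers are
$$dZ_r=\Big[(1+\eta(r))\,m_r(Z_r)-\frac{\eta(r)}rZ_r\Big]dr+\sqrt{\frac{2\eta(r)}r}\,dW_r.\tag{2.2}$$
Since $\nabla\log p_r(z)=rm_r(z)-z$, this is probability flow plus Langevin dynamics at rate $\eta/r$, and it preserves the marginals $Z_r\sim p_r$. The choice $\eta=0$ is the ODE used in [BGMT26], and $\eta=1$ is the reverse SDE.

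**Assumption 2 (Sampler).** *Either $\eta\equiv0$, or $\eta$ is continuous, bounded and strictly positive.*

We have
$$d(Z_r/r)=(1+\eta)\,r^{-2}\,\nabla\log p_r(Z_r)\,dr+\sqrt{2\eta/r^3}\,dW_r,\tag{2.3}$$
and $\nabla\log p_r(Y_r)=-\mathbb E[G\mid Y_r]$. Hence $Z_r/r$ converges almost surely, and at rate $O(1/r)$ in every $L^p$. Its limit is $x(\hat\Sigma)$, where the generated label $\hat\Sigma$ has law $q$.

For a statistic $f:\{0,\dots,k-1\}\to\mathbb R$, define
$$g_r(z)=\mathbb E[f(\Sigma)\mid Y_r=z],\qquad u_r(z)=\mathbb E[f(\hat\Sigma)\mid Z_r=z],$$
and define the response $L_r\in E$ by
$$\langle L_r,\Delta\rangle=-(1+\eta(r))\int u_r\,\nabla\!\cdot\!\big(p_r\mathcal M_r[\Delta]\big)\,dz.\tag{2.4}$$

**Proposition 2.1.** *Under Assumptions 1 and 2, let $\hat q_{n,I}$ be the law generated with the learned denoiser on a compact interval $I\subset(0,\infty)$ and the true denoiser elsewhere. Then*
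$$\sqrt n\,\langle f,\hat q_{n,I}-q\rangle\Rightarrow\mathsf N\Big(0,\int_I\frac{\langle L_r,Q_rL_r\rangle}{\lambda(r)}\,dr\Big).$$

The proof is in Appendix A. Our object of study is the limit of these variances as $I\uparrow(0,\infty)$:
$$v(f):=\int_0^\infty\frac{\langle L_r,Q_rL_r\rangle}{\lambda(r)}\,dr\in[0,\infty].\tag{2.5}$$
For $\eta\equiv0$, this is $f^\top Vf$ with $V$ the covariance of [BGMT26]. Their Theorem 3 removes the truncation under the hypothesis that the endpoints contribute negligibly. The benchmark is $f^\top V^{\rm ML}f=\operatorname{Var}_q(f)$.

## 3 Asymptotic theory

### 3.1 The optimal constant

For $\eta\ge0$ and $\beta=(1+\eta)/2$, let
$$c(\eta):=\Big(\int_0^1\frac{\beta s^{\beta-1}}{\sqrt{1-s}}\,ds\Big)^2=\pi\,\frac{\Gamma\big((3+\eta)/2\big)^2}{\Gamma(1+\eta/2)^2}.\tag{3.1}$$
This function is strictly increasing, with $c(0)=\pi^2/4$ and $c(1)=4$.

**Theorem 1 (Universal inefficiency).** *Under Assumptions 1 and 2, let $\eta_*=\inf_r\min\{\eta(r),1/\eta(r)\}$. For all $k$, $d$, $q$, embeddings, densities $\lambda$ and statistics $f$,*
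$$v(f)\ \ge\ c(\eta_*)\operatorname{Var}_q(f)\ \ge\ \frac{\pi^2}4\operatorname{Var}_q(f).$$

**Theorem 2 (Sharpness).** *Fix a constant $\eta\ge0$. Let $q$ be the $\mathrm{Binomial}(N,1/2)$ law, and set*
$$f(\sigma)=\frac{2\sigma-N}{\sqrt N},\qquad x(\sigma)=\Big(\frac{f(\sigma)}{N^2},\sqrt{1-\frac{f(\sigma)^2}{N^4}}\Big)\in\mathbb R^2.$$
*For CE loss, there are smooth positive densities $\lambda_N$ such that $\limsup_{N\to\infty}v(f)\le c(\eta)$. Consequently, for every constant $\eta\in[0,1]$,*
$$\inf\frac{v(f)}{\operatorname{Var}_q(f)}=c(\eta),$$
*where the infimum runs over distributions, embeddings, learners satisfying Assumption 1, and nonconstant statistics.*

The proofs are in Appendices B and C. We describe the mechanism here. Normalize $f$ to have mean zero and variance one, and consider the two curves
$$s(r)=\mathbb E\,g_r(Y_r)^2,\qquad\rho(r)=\mathbb E\,[g_r(Y_r)u_r(Y_r)].\tag{3.2}$$
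The first is the fraction of the variance of $f$ that $Y_r$ explains. The second is the correlation of $f$ between a label and the label regenerated from its noisy version. Both go from $0$ to $1$.

Tilting $q$ by $e^{\varepsilon f}$ shifts the intercepts of the logits by $\varepsilon f$. The sampler's sensitivity to this shift at level $r$ turns out to be $\rho'(r)$, while one training example at that level carries information $1-s(r)$ about it. This gives
$$\sqrt{v(f)}\ \ge\ \int_0^\infty\frac{|\rho'(r)|}{\sqrt{1-s(r)}}\,dr.\tag{3.3}$$
The sampler cannot commit to a label before the noisy state reveals it, in the sense that $\rho^2\le s$. It must therefore rely on noise levels where examples have already lost part of their information. This yields $\int_0^1(1-\rho^2)^{-1/2}d\rho=\pi/2$. For the reverse SDE, $\rho=s$ and the integral equals $2$.

For a Gaussian variable and a linear statistic, $\rho=s^{(1+\eta)/2}$, which produces (3.1). The main step for intermediate $\eta$ is to show that this Gaussian curve dominates every other one in an integrated sense (Lemmas B.1 and B.2).

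### 3.2 Comparing continuous to discrete diffusions

We describe discrete diffusions through conditional rates, following [CYB+24]. Fix a finite state space containing the labels. For each $\sigma$, take a Markov chain on $t\in[0,1)$ with continuous rate matrices $A_t^\sigma$, a finite expected number of jumps, and final state $\sigma$. All these chains have the same initial law. We assume that the support of each marginal is constant over $t\in(0,1)$, and that the $k$ supports share a state.

Let $Y_t$ be the state of the chain indexed by $\Sigma$. The sampler $Z_t$ has rates
$$A_t(y,\cdot)=\sum_\sigma\mathbb P(\Sigma=\sigma\mid Y_t=y)\,A_t^\sigma(y,\cdot).$$
It has the marginals of $Y_t$ and a final state $\hat\Sigma\sim q$. We call it a *time-reversal sampler* if $(\hat\Sigma,Z_t)$ has the law of $(\Sigma,Y_t)$ for all $t$. This holds whenever it reverses a Markov noising process, as in standard masked or uniform diffusion.

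The posterior is modeled by one logit for each pair $(\sigma,y)$ of positive probability, modulo a constant for each $y$. Define $H_t$, $g_t$ and $u_t$ as before, and put
$$\langle L_t,\Delta\rangle=\mathbb E\operatorname{Cov}\big((A_t^\Sigma u_t)(Y_t),\,\Delta_\Sigma(Y_t)\mid Y_t\big).\tag{3.4}$$

**Theorem 3 (Discrete diffusions).** *Suppose Assumption 1 holds on $(0,1)$. Then Proposition 2.1 holds with the response (3.4), and the resulting variance $v(f)$ satisfies the following.*

- *$(a)$ For every sampler, $v(f)\ge(\pi^2/4)\operatorname{Var}_q(f)$.*
- *$(b)$ For every time-reversal sampler, $v(f)\ge4\operatorname{Var}_q(f)$.*
- *$(c)$ For masked diffusion with masking probability $1-t$, $Q_t=H_t^{-1}$ and $\lambda(t)=\frac12(1-t)^{-1/2}$, equality holds in $(b)$ for all $q$ and $f$.*

**Proposition 3.1 (A fair coin).** *In the setting of Section 2, take two equiprobable classes embedded at $\pm1$, CE loss, and $f=x$. Then $\inf_\lambda v(f)=4$ for the reverse SDE, and $\inf_\lambda v(f)<4$ for probability flow.*

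Both results are proved in Appendix D.

## 4 Discussion and limitations

Untied learning has a cost that no choice of embedding, time-sampling density or sampler in (2.2) removes. Moving to a discrete state space does not remove it either. The lower bound uses only a shift of the intercepts, so it persists when the slopes of the logits are known.

An efficient method must therefore violate Assumption 1. It can tie the noise levels, as in [CKMM25] or in masked diffusions that exploit the time independence of their denoiser [ONX+25]. It can also reuse each row with many independent noise draws, or use a loss that draws information from the marginal law of $Y_r$. Our bounds do not cover these methods.

Three limitations remain. First, for a constant $\eta>1$ we only locate the optimal constant in $[c(1/\eta),c(\eta)]$. Second, the monotonicity of $c$ compares best cases and does not rank samplers on a given distribution. Third, as in [BGMT26], interpreting (2.5) as the variance of a sampler learned on all of $(0,\infty)$ requires a hypothesis on the endpoints.

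## A Linear response: Proofs for Section 2

### A.1 A smooth approximation

For probability flow, $u_r$ is a step function. We therefore work with
$$u_r^R(z):=\mathbb E[g_R(Z_R)\mid Z_r=z],\qquad r\le R.$$
On compact time intervals, the drift of (2.2) has bounded spatial derivatives of every positive order, and the noise is additive. The function $g_R$ is bounded along with all its derivatives. By Kolmogorov's theorem [Fri75, Chapter 5], which needs no ellipticity, $u^R$ is a bounded $C^{1,2}$ solution of
$$\partial_rw+\Big\langle(1+\eta)m_r-\frac\eta rz,\nabla w\Big\rangle+\frac\eta r\operatorname{tr}\nabla^2w=0.\tag{A.1}$$
Its spatial derivatives are bounded, locally uniformly in $r$. Set
$$\langle L_r^R,\Delta\rangle:=(1+\eta)\,\mathbb E\big\langle\nabla u_r^R(Y_r),\mathcal M_r[\Delta](Y_r)\big\rangle.$$

**Lemma A.1.** *As $R\to\infty$,*
$$\sup_{r\le R}\|u_r^R(Z_r)-u_r(Z_r)\|_2\le\|g_R(Z_R)-f(\hat\Sigma)\|_2\to0.$$
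*Moreover $L_r^R\to L_r$ locally uniformly in $r$, so $L$ is continuous.*

*Proof.* The inequality is conditional Jensen. Let $\kappa(z)$ be the label of an embedding nearest to $z$. Since $\mathbb P(\kappa(Y_R/R)=\Sigma)\to1$, both $f(\kappa(Y_R/R))$ and the best predictor $g_R(Y_R)$ tend to $f(\Sigma)$ in $L^2$. As $Z_R$ has the law of $Y_R$, we get $\|g_R(Z_R)-f(\kappa(Z_R/R))\|_2\to0$. Finally, $\kappa(Z_R/R)\to\hat\Sigma$ almost surely.

Integration by parts shows that $L_r^R$ is given by (2.4) with $u_r^R$ in place of $u_r$. The function $\nabla\cdot(p_r\mathcal M_r[\Delta])/p_r$ grows at most quadratically in $z$, locally uniformly in $r$. Cauchy–Schwarz now gives the last claim. ∎

### A.2 Proof of Proposition 2.1

Let $\Delta(r)$ be a measurable perturbation supported on $I=[r_0,r_1]$, with $\varepsilon=\sup_I|\Delta|$ small. Let $q^\Delta$ be the law generated with parameters $\theta^*+\Delta$. By Assumption 1 and the continuity of $L$, it suffices to prove, uniformly in $\Delta$, that
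$$\langle f,q^\Delta-q\rangle=\int_I\langle L_r,\Delta(r)\rangle\,dr+O(\varepsilon^2).\tag{A.2}$$
For $\eta\equiv0$, this is Proposition H.4 of [BGMT26].

Otherwise $\eta$ is bounded away from zero on $I$. Put
$$\zeta_r=(1+\eta)\sqrt{\frac r{2\eta}}\,\big(\hat m(Z_r;\theta^*(r)+\Delta(r))-m_r(Z_r)\big),$$
and define $\zeta_r^0$ by replacing the last factor with $\mathcal M_r[\Delta(r)](Z_r)$. The process $\zeta$ is uniformly bounded. Since softmax has bounded derivatives,
$$|\zeta_r|\le C\varepsilon(1+|Z_r|),\qquad|\zeta_r-\zeta_r^0|\le C\varepsilon^2(1+|Z_r|)^2.$$

Let $\Lambda_r=1+\int_{r_0}^r\Lambda_t\langle\zeta_t,dW_t\rangle$. Girsanov's theorem gives $\langle f,q^\Delta\rangle=\mathbb E[f(\hat\Sigma)\Lambda_{r_1}]$. Each moment of $\Lambda_r$ is uniformly bounded, so the Burkholder–Davis–Gundy inequality yields $\|\Lambda_r-1\|_4\le C\varepsilon$. Therefore
$$\Lambda_{r_1}-1-\int_I\langle\zeta^0,dW\rangle=\int_I\big\langle(\Lambda-1)\zeta+\zeta-\zeta^0,\,dW\big\rangle$$
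has $L^2$ norm $O(\varepsilon^2)$.

By (A.1) and Itô's formula, $du_r^R(Z_r)=\sqrt{2\eta/r}\,\langle\nabla u_r^R(Z_r),dW_r\rangle$. Hence
$$\mathbb E\Big[g_R(Z_R)\int_I\langle\zeta^0,dW\rangle\Big]=\int_I\langle L_r^R,\Delta(r)\rangle\,dr\qquad(R\ge r_1).$$
Letting $R\to\infty$ and using Lemma A.1 proves (A.2). ∎

## B Proof of Theorem 1: The lower bound

Adding a constant to $f$ does not change $L$, so we may assume $\mathbb Ef(\Sigma)=0$ and $\operatorname{Var}_q(f)=1$. We first derive a constraint on the curves (3.2), then solve the resulting variational problem.

### B.1 An energy inequality

Let $\Delta^f\in E$ be the intercept shift $\Delta^f_\sigma\equiv f(\sigma)-f(0)$. By (2.1),
$$\mathcal M_r[\Delta^f](z)=\operatorname{Cov}(X,f(\Sigma)\mid Y_r=z),\qquad\langle\Delta^f,H_r\Delta^f\rangle=1-s(r).\tag{B.1}$$

**Lemma B.1.** *The functions $s$ and $\rho$ are $C^1$. They satisfy $s'>0$, $s(0+)=0$, $s(\infty)=\rho(\infty)=1$, and $\rho'(r)=\langle L_r,\Delta^f\rangle$. For every $r>0$,*
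$$\frac{\rho(r)^2}{s(r)}+\frac{4\eta_*}{(1+\eta_*)^2}\int_r^\infty\frac{\rho'(t)^2}{s'(t)}\,dt\le1,\tag{B.2}$$
*where the second term is omitted if $\eta_*=0$.*

*Proof.* The posterior weights are proportional to $q(\sigma)\exp\{r\langle x(\sigma),z\rangle-r^2|x(\sigma)|^2/2\}$. With covariances taken under this posterior,
$$\nabla g_r=r\operatorname{Cov}(X,f),\qquad\operatorname{tr}\nabla^2g_r=r^2\operatorname{Cov}(|X-m_r|^2,f),\qquad\partial_rg_r=\operatorname{Cov}(\langle X,z\rangle-r|X|^2,f).$$
These formulas show that $g$ solves (A.1) with $\eta=1$.

Let $w$ be a solution of (A.1) with the regularity of $u^R$. Below, all functions are evaluated at $Y_r$. Since $\mathbb E[g_rw_r]=\mathbb E[f(\Sigma)w_r(rX+G)]$,
$$\frac d{dr}\mathbb E[g_rw_r]=\mathbb E\big[f(\Sigma)\big(\partial_rw_r+\langle X,\nabla w_r\rangle\big)\big].$$
Gaussian integration by parts gives $\mathbb E[f(\Sigma)\operatorname{tr}\nabla^2w_r]=\mathbb E[f(\Sigma)\langle Y_r-rX,\nabla w_r\rangle]$. Substituting this and (A.1), we obtain
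$$\frac d{dr}\mathbb E[g_rw_r]=(1+\eta)\,\mathbb E\big[f(\Sigma)\langle X-m_r,\nabla w_r\rangle\big]=\frac{1+\eta}r\,\mathbb E\langle\nabla g_r,\nabla w_r\rangle.\tag{B.3}$$

Set $\rho_R(r)=\mathbb E[g_ru_r^R]$ and $b_R(r)=\mathbb E[(u_r^R)^2]$. Apply (B.3) to $w=g$ with $\eta=1$, then to $w=u^R$, and apply Itô's isometry to $u_r^R(Z_r)$. This gives
$$s'=\frac2r\,\mathbb E|\nabla g_r|^2,\qquad\rho_R'=\frac{1+\eta}r\,\mathbb E\langle\nabla g_r,\nabla u_r^R\rangle,\qquad b_R'=\frac{2\eta}r\,\mathbb E|\nabla u_r^R|^2.\tag{B.4}$$

Gaussian densities with distinct centers are linearly independent, so $g_r$ is not constant and $s'>0$. Bounded convergence gives $s(0+)=0$. Since $\rho(r)=\mathbb E[g_r(Z_r)f(\hat\Sigma)]$, Lemma A.1 gives $s(\infty)=\rho(\infty)=1$. The same lemma shows that $\rho_R\to\rho$ and $\rho_R'=\langle L_r^R,\Delta^f\rangle\to\langle L_r,\Delta^f\rangle$, locally uniformly. This identifies $\rho'$.

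The function $4\eta/(1+\eta)^2$ increases on $[0,1]$ and is invariant under $\eta\mapsto1/\eta$. Hence Cauchy–Schwarz in (B.4) yields
$$b_R'\ \ge\ \frac{4\eta_*}{(1+\eta_*)^2}\,\frac{(\rho_R')^2}{s'}.$$
Integrate over $[r,R]$, and use $b_R(R)=s(R)\le1$ and $b_R(r)\ge\rho_R(r)^2/s(r)$. Letting $R\to\infty$ and applying Fatou's lemma proves (B.2). ∎

### B.2 The Gaussian curve is extremal

**Lemma B.2.** *Let $\eta\in[0,1]$ and $\beta=(1+\eta)/2$. Suppose $h\in C^1(0,1)$ satisfies $h(1-)=1$ and*
$$\frac{h(s)^2}s+\frac\eta{\beta^2}\int_s^1h'(y)^2\,dy\le1\qquad(0<s<1),\tag{B.5}$$
*with the second term omitted if $\eta=0$. Then*
$$\int_0^1\frac{|h'(s)|}{\sqrt{1-s}}\,ds\ge\sqrt{c(\eta)}.$$

*Proof.* By (B.5), $|h(s)|\le\sqrt s$, so $h(0+)=0$. We may assume $h'\in L^1(0,1)$, since otherwise the integral is infinite.

If $\eta=1$, then (B.5) and Cauchy–Schwarz give
$$1\ge\frac{h(s)^2}s+\frac{(1-h(s))^2}{1-s}=1+\frac{(h(s)-s)^2}{s(1-s)}.$$
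Thus $h(s)=s$, and the integral equals $2$.

Now let $\eta<1$, and write $h(s)=s^\beta+\delta(s)$. The function $\delta$ is bounded and vanishes at both endpoints. The curve $s^\beta$ gives equality in (B.5), because $s^\eta+\eta\int_s^1y^{\eta-1}dy=1$. Expanding (B.5) and dropping the nonnegative quadratic terms in $\delta$ and $\delta'$ leaves
$$s^{\beta-1}\delta(s)+\frac\eta\beta\int_s^1y^{\beta-1}\delta'(y)\,dy\le0.$$

Let $D(s)=\int_s^1y^{\beta-2}\delta(y)\,dy$. After integration by parts, the last integral equals $-s^{\beta-1}\delta(s)+(1-\beta)D(s)$. Since $\beta-\eta=1-\beta>0$, the inequality becomes
$$s^{\beta-1}\delta(s)+\eta D(s)\le0.$$
Equivalently, $(s^{-\eta}D(s))'\ge0$. As $D(1)=0$, we conclude that
$$D(s)\le0\qquad(0<s<1).\tag{B.6}$$

We finish with the classical majorization argument for monotone weights. Put $a_\varepsilon(s)=(1+\varepsilon-s)^{-1/2}$. The function $B_\varepsilon(s)=s^{2-\beta}a_\varepsilon'(s)$ is increasing and vanishes at zero. Since $\delta$ and $a_\varepsilon'$ are bounded, Fubini's theorem applies and gives
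$$\int_0^1\delta'a_\varepsilon\,ds=-\int_0^1\delta(y)\,y^{\beta-2}B_\varepsilon(y)\,dy=-\int_0^1B_\varepsilon'(s)D(s)\,ds\ge0.$$
Consequently,
$$\int_0^1\frac{|h'(s)|}{\sqrt{1-s}}\,ds\ge\int_0^1h'a_\varepsilon\,ds\ge\int_0^1\beta s^{\beta-1}a_\varepsilon(s)\,ds.$$
The right side increases to $\sqrt{c(\eta)}$ as $\varepsilon\downarrow0$. ∎

### B.3 Conclusion of the proof

Define
$$\omega(r):=\langle L_r,H_r^{-1}L_r\rangle^{1/2}=\sup_{\Delta\ne0}\frac{|\langle L_r,\Delta\rangle|}{\langle\Delta,H_r\Delta\rangle^{1/2}},\qquad J:=\int_0^\infty\omega(r)\,dr.$$
Since $Q_r\succeq H_r^{-1}$ and $\int\lambda=1$, Cauchy–Schwarz gives
$$v(f)\ge\int_0^\infty\frac{\omega(r)^2}{\lambda(r)}\,dr\ge J^2.\tag{B.7}$$
Taking $\Delta=\Delta^f$ and using (B.1) and Lemma B.1, we get $\omega\ge|\rho'|/\sqrt{1-s}$. This proves (3.3).

The map $s$ is a $C^1$ diffeomorphism from $(0,\infty)$ onto $(0,1)$. Define $h$ by $h(s(r))=\rho(r)$. Under this change of variables, (B.2) becomes (B.5) with $\eta=\eta_*$. Lemma B.2 therefore gives $J\ge\sqrt{c(\eta_*)}$, which proves Theorem 1. ∎

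## C Proof of Theorem 2: Sharpness

For CE loss, (B.7) is tight:
$$\inf_\lambda v(f)=J^2.\tag{C.1}$$
Indeed, suppose $J<\infty$. Since $\omega$ is continuous, for each $\varepsilon>0$ there is a smooth $\bar\omega>\omega$ with $\int\bar\omega\le J+\varepsilon$. The density $\lambda\propto\bar\omega$ gives $v(f)\le(J+\varepsilon)^2$.

It remains to bound $J$. The number of parameters grows with $N$, and $u_r$ may be discontinuous. The next lemma handles both difficulties.

### C.1 A response bound independent of the number of classes

In this appendix the embeddings need not have unit norm. The definitions of $\mathcal M_r$, $H_r$, $L_r$ and $J$ are unchanged.

**Lemma C.1.** *For every $\varphi\in L^4(p_r)$ and $\Delta\in E$,*
$$\Big|\int\varphi\,\nabla\!\cdot\!(p_r\mathcal M_r[\Delta])\,dz\Big|\le C_d\,\|\varphi(Y_r)\|_4\,\min\{\|X\|_8,1/r\}\,\langle\Delta,H_r\Delta\rangle^{1/2},$$
*where $C_d$ depends only on $d$.*

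*Proof.* Write $Y=Y_r$, and let $\Sigma'$ be a conditionally independent copy of $\Sigma$ given $Y$. Put $X'=x(\Sigma')$ and $G'=Y-rX'$, so that $G'$ is standard Gaussian. Let $\nu=\Delta_\Sigma-\Delta_{\Sigma'}$, a random affine function. Then
$$\mathcal M_r[\Delta](Y)=\tfrac12\mathbb E[(X-X')\nu(Y)\mid Y],\qquad\langle\Delta,H_r\Delta\rangle=\tfrac12\mathbb E\,\nu(Y)^2.$$

With $\phi$ the standard Gaussian density, $(\Sigma,\Sigma',Y)$ has joint density
$$w_{ab}(z)=\frac{q(a)q(b)\,\phi(z-rx(a))\,\phi(z-rx(b))}{p_r(z)}.$$
Its score is $S:=\nabla\log w_{\Sigma\Sigma'}(Y)=-G-G'+\mathbb E[G\mid Y]$. Differentiating $p_r\mathcal M_r[\Delta]=\frac12\sum_{a,b}w_{ab}\,(x(a)-x(b))(\Delta_a-\Delta_b)$ shows that the integral in the lemma equals
$$\tfrac12\mathbb E\big[\varphi(Y)\,\langle X-X',\,\nu(Y)S+\nabla\nu\rangle\big].$$

The vector $\nabla\nu$ depends only on $(\Sigma,\Sigma')$. Integration by parts against $w_{ab}$ gives $\nabla\nu=-\mathbb E[\nu(Y)S\mid\Sigma,\Sigma']$. The integral is therefore
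$$\tfrac12\mathbb E\Big[\big(\varphi(Y)-\mathbb E[\varphi(Y)\mid\Sigma,\Sigma']\big)\,\langle X-X',S\rangle\,\nu(Y)\Big].$$
We have $\|S\|_8\le3\|G\|_8$. Since $X-X'=(G'-G)/r$, we also have $\|X-X'\|_8\le2\min\{\|X\|_8,\|G\|_8/r\}$. Hölder's inequality with exponents $4,8,8,2$ completes the proof. ∎

### C.2 The Gaussian limit

**Rescaling.** For constant $\eta$, the value of $J$ is invariant under translations and dilations of the embedding. To see this, write $x=a\tilde x+x_0$ with $a>0$. The process $\tilde Z_{ar}=Z_r-rx_0$ solves (2.2) for $\tilde x$, and translations preserve affine logits. Under this correspondence $H$ is unchanged and $\mathcal M=a\tilde{\mathcal M}$. Hence $\omega(r)=a\tilde\omega(ar)$, and the two integrals agree.

We may thus replace the embedding of Theorem 2 by
$$X=(X_1,X_2)=\big(f(\Sigma),\ \sqrt{N^4-f(\Sigma)^2}-N^2\big).$$
Here $X_1$ is a normalized sum of $N$ independent signs, and $|X_2|\le1/N$. In particular $\sup_N\|X\|_8<\infty$, and $X\Rightarrow(\xi,0)$ with $\xi\sim\mathsf N(0,1)$. Constants $C$ below may depend on $\eta$ but not on $N$.

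**The denoiser is nearly linear.** Let $e_t(z)=m_{t,1}(z)-tz_1/(1+t^2)$. From the identity
$$X_1-\frac{tY_{t,1}}{1+t^2}=\frac{X_1-tG_1}{1+t^2}$$
we obtain
$$\mathbb E\operatorname{Var}(X_1\mid Y_t)\le\frac1{1+t^2},\qquad\|e_t(Y_t)\|_8\le\frac C{1+t}.\tag{C.2}$$

Fix $t>0$. In the ratio $m_{t,1}(z)=\mathbb E[X_1\phi(z-tX)]/\mathbb E[\phi(z-tX)]$, the integrands are bounded and Lipschitz in $X$, uniformly over $z$ in compact sets. Weak convergence therefore gives $m_{t,1}(z)\to tz_1/(1+t^2)$ locally uniformly. The variables $Y_t$ are tight, so $e_t(Y_t)\to0$ in probability. Together with (C.2), this shows that
$$\epsilon_N(t):=\|e_t(Y_t)\|_4\to0,\qquad\epsilon_N(t)\le\frac C{1+t}.\tag{C.3}$$

**The function $u_r$ is nearly linear.** Put $\gamma_r=r^\eta(1+r^2)^{-(1+\eta)/2}$. Then $\gamma_r\le(1+r^2)^{-1/2}$ and $r\gamma_r\to1$. Equation (2.2) gives
$$d(\gamma_rZ_{r,1})=(1+\eta)\gamma_r\,e_r(Z_r)\,dr+\gamma_r\sqrt{2\eta/r}\,dW_{r,1}.$$
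By (2.3), $\gamma_rZ_{r,1}\to f(\hat\Sigma)$ in $L^2$. Integrate from $r$ to $\infty$ and condition on $Z_r$. The remainder $\varphi_r(z):=u_r(z)-\gamma_rz_1$ then satisfies
$$\|\varphi_r(Y_r)\|_4\le C\int_r^\infty\frac{\epsilon_N(t)}{1+t}\,dt.\tag{C.4}$$

**Bounding the variance.** Insert $u_r=\gamma_rz_1+\varphi_r$ into (2.4). The linear part contributes
$$(1+\eta)\gamma_r\,\mathbb E\operatorname{Cov}\big(X_1,\Delta_\Sigma(Y_r)\mid Y_r\big).$$
We bound it by Cauchy–Schwarz and (C.2), and bound the remainder by Lemma C.1 and (C.4). This gives
$$\omega(r)\le\frac{(1+\eta)\gamma_r}{\sqrt{1+r^2}}+\frac C{1+r}\int_r^\infty\frac{\epsilon_N(t)}{1+t}\,dt.$$
The substitution $s=r^2/(1+r^2)$ turns the integral of the first term into the integral in (3.1). By Tonelli's theorem,
$$J\le\sqrt{c(\eta)}+C\int_0^\infty\frac{\log(1+t)}{1+t}\,\epsilon_N(t)\,dt.$$
The last integral tends to zero by (C.3) and dominated convergence. Equation (C.1) now proves the first claim of Theorem 2. The second follows from Theorem 1, since $\operatorname{Var}_q(f)=1$. ∎

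**Remark C.1.** The densities $\lambda_N$ can be chosen so that every statistic has finite variance. Extend any statistic to a smooth Lipschitz function $F$ on $\mathbb R^d$. By (2.3), $\|u_r(Z_r)-F(Z_r/r)\|_4=O(1/r)$. Splitting $u_r$ around $F(z/r)$ as above, and using $\mathbb E|X-m_r(Y_r)|^2\le d/r^2$, gives $\omega(r)=O(r^{-2})$. Lemma C.1 with $\varphi=u_r$ shows that $\omega$ is bounded. It therefore suffices to add a small multiple of $(1+r)^{-2}$ to $\bar\omega$.

## D Continuous versus discrete diffusions: Proofs for Section 3.2

### D.1 Proof of Theorem 3

Consider a perturbation of size $\varepsilon$ on a compact interval $I\subset(0,1)$, with rates $A_t^\Delta$ and marginals $p_t^\Delta$. The backward equation $\partial_tu_t=-A_tu_t$ gives
$$\langle f,q^\Delta-q\rangle=\int_I\sum_yp_t^\Delta(y)\,\big((A_t^\Delta-A_t)u_t\big)(y)\,dt.$$
The rates are bounded on $I$, so both $A_t^\Delta-A_t$ and $p_t^\Delta-p_t$ are $O(\varepsilon)$. Expanding the softmax proves (A.2) with the continuous response (3.4). The central limit theorem follows from Assumption 1.

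Normalize $f$ and define $s$ and $\rho$ by (3.2). Then $\rho^2\le s$, and $s<1$ because the supports share a state. The common initial law gives $\rho(0+)=0$. Since $\mathbb P(Y_t=\Sigma)\to1$ and $\mathbb P(Z_t=\hat\Sigma)\to1$, we have $\rho(1-)=1$. The forward and backward equations give
$$\rho'(t)=\frac d{dt}\mathbb E[f(\Sigma)u_t(Y_t)]=\mathbb E\big[f(\Sigma)\big((A_t^\Sigma-A_t)u_t\big)(Y_t)\big]=\langle L_t,\Delta^f\rangle.$$
The argument of Section B.3 now yields
$$\sqrt{v(f)}\ge\int_0^1\frac{|\rho'|}{\sqrt{1-s}}\,dt\ge\int_0^1\frac{|\rho'|}{\sqrt{1-\rho^2}}\,dt\ge\frac\pi2.$$
This proves $(a)$. For a time-reversal sampler, $u_t=g_t$ and $\rho=s$, so the first integral is at least $2$. This proves $(b)$.

In masked diffusion, the chain indexed by $\sigma$ jumps from the mask $*$ to $\sigma$ at rate $1/(1-t)$ and then stays there. Thus $u_t(*)=0$ and $u_t(\sigma)=f(\sigma)$. It follows that
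$$\langle L_t,\Delta\rangle=\operatorname{Cov}_q\big(f(\Sigma),\Delta_\Sigma(*)\big),\qquad\langle\Delta,H_t\Delta\rangle=(1-t)\operatorname{Var}_q\big(\Delta_\Sigma(*)\big).$$
Hence $\omega(t)=(1-t)^{-1/2}$, and the stated density gives $v(f)=\int_0^1\omega^2/\lambda=4$. This proves $(c)$. ∎

### D.2 Proof of Proposition 3.1

The density $p_r$ is even and $u_r$ is odd. Moreover,
$$\mathcal M_r[\Delta](z)=\tfrac12\operatorname{sech}^2(rz)\,\Delta_1(z),\qquad\langle\Delta,H_r\Delta\rangle=\tfrac14\mathbb E\big[\operatorname{sech}^2(rY_r)\,\Delta_1(Y_r)^2\big],$$
where class $1$ is embedded at $+1$. By parity, the slope direction has zero response and is $H_r$-orthogonal to the intercept. Therefore $\omega=|\rho'|/\sqrt{1-s}$ exactly.

For the reverse SDE, Lemma B.1 and the case $\eta=1$ in the proof of Lemma B.2 give $\rho=s$. Hence $J=2$.

Probability flow preserves signs, so $u_r(z)=\operatorname{sign}z$, while $g_r(z)=\tanh(rz)$. With $\Phi$ the standard normal distribution function,
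$$\rho(r)=2\Phi(r)-1=\mathbb E|g_r(Y_r)|>\mathbb E\,g_r(Y_r)^2=s(r).$$
It follows that
$$J=\int_0^\infty\frac{\rho'}{\sqrt{1-s}}\,dr<\int_0^\infty\frac{\rho'}{\sqrt{1-\rho}}\,dr=2.$$
Both claims now follow from (C.1). ∎
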